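# Optimal measures of skewness and tail weight under the convex ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A measure of skewness or tail weight should increase when the data, or one half of them, undergo a convex transformation. Robust measures with this property, such as the one-sided medcouples, lead to tests of low power. We determine how much efficiency and robustness the ordering requirement permits. At any density that is positive and locally Lipschitz on its interval of support, we characterize the influence functions of all order-respecting measures and give a sharp bound on their local power. For every log-concave density this bound equals the Fisher information bound in all directions of increasing skewness or tail weight. At the Student distribution with $\nu$ degrees of freedom, that property holds for tail weight exactly when $\nu\geq1/3$, and it fails for skewness for every $\nu$. The highest breakdown value, in a sense that includes masking, is 50% for skewness and 25% for one-sided tail weight. For each smooth, strictly ordered one-parameter family we construct a single order-respecting measure that has this breakdown value and attains the power bound at every parameter value.

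*Keywords:* Tail weight; Skewness; Convex ordering; Efficiency; Breakdown value; Log-concavity

## 1. Introduction

Since van Zwet (1964) and Oja (1981), a functional is accepted as a measure of skewness only if it respects the convex transform ordering. MacGillivray and Balanda (1988) applied this ordering on each side of the median, which gives a meaning to left and right tail weight for asymmetric distributions. The medcouple of Brys et al. (2004) respects the first ordering and has a breakdown value of 25%. The quantile and medcouple tail weights of Brys et al. (2006) respect the second and have breakdown values of at most 12.5%.

Brys et al. (2006) also found that tests based on their measures have low power. Section 5 shows that, against Tukey's heavy-tailed alternatives to normality, these tests use less than a tenth of the information in the tail concerned. The loss could be caused by the robustness, by the ordering requirement, or merely by the choice of the measures. The usual remedy, a one-step improvement along the efficient score, need not preserve the ordering.

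In this paper we find the limits of the whole class of order-respecting measures, at densities that are positive and locally Lipschitz on their support. The main result is that the ordering costs no efficiency at any log-concave density, in any direction of increasing skewness or tail weight. This is not automatic: among Student distributions the loss can be arbitrarily close to 100%, and for tail weight there is a sharp threshold at $1/3$ degree of freedom. We then show that the breakdown values of the medcouple measures can be doubled, and no more if masking also counts as breakdown. The maximal breakdown value costs no efficiency either.

Earlier work concerns particular statistics or particular null distributions. Bickel and Doksum (1969) obtained asymptotically optimal spacings tests of exponentiality against monotone failure rates, and Barlow and Doksum (1972) studied tests with isotonic power for convex orderings. Recent tests of this kind are given by Lando et al. (2021) and Lando and Es-Salih Benjrada (2025). An et al. (2019) proved that the Hermite L-moment ratios, which are adapted to the normal distribution, satisfy Oja's criteria. Like the moment coefficients, these ratios have breakdown value zero. Our bound is a projection of the score on a cone, as is the antitonic information of Feng et al. (2024) for convex M-estimation in regression, where the cone is a different one. For skewness at the normal distribution, the inequality behind our main result follows from a covariance inequality of Hu (1997). Bonnefont et al. (2023) extended Hu's inequality to other distributions, but what is needed here is an inequality for Fisher information.

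Section 2 defines the class of measures. Section 3 treats efficiency and Section 4 treats robustness. Examples follow in Section 5 and conclusions in Section 6. The proofs are in the appendix.

## 2. Measures of skewness and tail weight

Let $Q_G$ be the left-continuous quantile function of a distribution $G$. Fix a *window* $P=(p_-,p_+)\subseteq(0,1)$ of length $w$. We write $F\leq_P G$ if
$$Q_G=\xi\circ Q_F\quad\text{on }P$$
for a continuous, strictly increasing and convex function $\xi$ on an interval containing $Q_F(P)$. This form of the definition also applies to empirical distributions (cf. Lando et al., 2021).

The window $(0,1)$ gives van Zwet's ordering of *skewness*. The window $(1/2,1)$ gives the ordering of *right tail weight* used by Brys et al. (2006), and $(0,1/2)$ gives the reverse of their left tail ordering.

**Definition.** A *measure* is a functional $T$ on all distributions, with values in $[-\infty,\infty]$, such that $F\leq_PG$ implies $T(F)\leq T(G)$. Its sample version is $T(F_n)$, assumed measurable, where $F_n$ is the empirical distribution of i.i.d. observations $X_1,\dots,X_n$.

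A measure is location and scale invariant and depends only on the quantiles in $P$. It can be mapped into $[-1,1]$ by an increasing transformation. We do not require a skewness measure to change sign under reflection, and return to this point in Section 4.2.

The simplest measures use a triple $p=(p_1<p_2<p_3)$ in $P$:
$$\gamma_p(G)=\frac{x_3-2x_2+x_1}{x_3-x_1},\qquad x_j=Q_G(p_j),\tag{2.1}$$
with $0/0=0$. They include the skewness measures of Hinkley (1975) and the right quantile weights RQW of Brys et al. (2006). A nondecreasing function of several measures is again a measure.

We call $F$ *regular* if it is concentrated on an open interval $S$ on which it has a positive, locally Lipschitz density $f$. A *score* is a function $s\in L^2(F)$ with mean zero, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(F)$. Distributions $G_n$ are *local alternatives with score $s$* if
$$\int\Big[\sqrt n\,\big(\sqrt{\mathrm dG_n}-\sqrt{\mathrm dF}\big)-\tfrac12s\sqrt{\mathrm dF}\Big]^2\to0 .$$
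In the direction $s$, the quantile located at $x$ moves with velocity
$$\varphi_s(x)=\frac1{f(x)}\int_x^\infty s\,\mathrm dF,\qquad\text{so that}\qquad s=-\frac{(\varphi_sf)'}{f}.\tag{2.2}$$
We call $\varphi_s$ the *displacement* of $s$, and put
$$C=\{s:\varphi_s\text{ is convex on }Q_F(P)\},\qquad L=\{s:\varphi_s\text{ is affine on }Q_F(P)\}.$$
The closed convex cone $C$ consists of the directions of increasing skewness or tail weight. The closed subspace $L$ consists of the nuisance directions: location, scale, and changes outside the window.

## 3. Efficiency properties

### 3.1. Influence function

We say that a score $\psi$ is the influence function of $T$ at $F$ if $T(F)$ is finite and
$$\sqrt n\,\big(T(F_n)-T(F)\big)=n^{-1/2}\sum_{i=1}^n\psi(X_i)+o_P(1).\tag{3.1}$$
By the Bahadur representation of sample quantiles, $\gamma_p$ has a bounded influence function $\psi_p$ at every regular $F$, and
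$$\langle\psi_p,s\rangle=\frac{1-\gamma_p(F)^2}{2}\left[\frac{\varphi_s(x_3)-\varphi_s(x_2)}{x_3-x_2}-\frac{\varphi_s(x_2)-\varphi_s(x_1)}{x_2-x_1}\right].\tag{3.2}$$
Let $C^*$ be the set of scores $\psi$ with $\langle\psi,\sigma\rangle\geq0$ for all $\sigma\in C$.

**Theorem 1.** *Let $F$ be regular. A score $\psi$ is the influence function at $F$ of some measure if and only if $\psi\in C^*$. The cone $C^*$ is the closure of the set of nonnegative linear combinations of the $\psi_p$.*

To first order, the three-quantile measures thus generate all others.

### 3.2. Asymptotic power

For a score $s$ define
$$I(s)=\inf_{\sigma\in L}\|s+\sigma\|^2,\qquad J(s)=\inf_{\sigma\in C}\|s+\sigma\|^2 .$$
Here $I(s)$ is the efficient Fisher information, which is what remains after the nuisance directions are removed. Clearly $J(s)\leq I(s)$. Let $\Pi$ be the projection on $C^*$. Moreau's decomposition for the polar cones $-C$ and $C^*$ gives
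$$J(s)=\|\Pi s\|^2=\langle\Pi s,s\rangle.\tag{3.3}$$

**Theorem 2.** *Let $F$ be regular and let $T$ be any measure. Suppose the test that rejects when $T(F_n)>c_n$ has asymptotic level at most $\alpha$ at $F$. Then its power at local alternatives with score $s$ has upper limit at most*
$$\Phi\big(\sqrt{J(s)}-\Phi^{-1}(1-\alpha)\big).$$
*If $J(s)>0$, the bound is attained by every measure whose influence function is a positive multiple of $\Pi s$, and such measures exist.*

The bound assumes neither an influence function nor asymptotic normality of $T$. If $T$ has influence function $\psi$ with $\langle\psi,s\rangle>0$, its *efficiency* in the direction $s$ is $\langle\psi,s\rangle^2/(\|\psi\|^2I(s))$. The highest efficiency of a measure is therefore $J(s)/I(s)$.

### 3.3. The cost of the ordering

We say that the ordering is *free* at $F$ if $J(s)=I(s)$ for all $s\in C$. Let $s^\perp$ be the component of $s$ orthogonal to $L$. Since $C+L=C$, we have $J(s)=\inf_{\sigma\in C}\|s^\perp+\sigma^\perp\|^2$. So the ordering is free if and only if
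$$\langle s^\perp,\sigma^\perp\rangle\geq0\qquad\text{for all }s,\sigma\in C.\tag{3.4}$$
In words, no two convex deformations of $F$ may have negatively correlated efficient scores.

**Theorem 3.** *If $F$ has a log-concave density, the ordering is free at $F$ for every window.*

No symmetry or further smoothness is assumed, and the Fisher information for location may be infinite. The theorem covers the normal, logistic, Laplace, Gumbel, exponential and uniform distributions. For heavy tails the answer depends on the window.

**Theorem 4.** *Let $F$ be the Student distribution with $\nu>0$ degrees of freedom.*

(a) *The right tail ordering is free at $F$ if and only if $\nu\geq1/3$.*

(b) *The skewness ordering is not free at $F$, for any $\nu$.*

(c) *For both orderings, $\inf_{s\in C\setminus L}J(s)/I(s)=O(\nu)$ as $\nu\to0$.*

Part (a) includes the Cauchy distribution and all other Student distributions in the study of Brys et al. (2006). Since $f^{-1/(\nu+1)}$ is convex, part (b) shows that log-concavity in Theorem 3 cannot be weakened to convexity of $f^{-r}$ for any $r>0$. By part (c), no positive efficiency can be guaranteed over all smooth, symmetric and unimodal densities.

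## 4. Robustness properties

### 4.1. Breakdown value

Brys et al. (2006) speak of breakdown when outliers drive a measure to $\pm1$. This notion cannot be used to compare all measures, because dividing a measure by two would make it unbreakable. We therefore also require that outliers cannot mask an extreme shape, in the spirit of the power breakdown of He et al. (1990).

Let $N_\varepsilon(F)$ be the set of $G$ with $\sup_A|G(A)-F(A)|\leq\varepsilon$, which corresponds to replacing a fraction $\varepsilon$ of the mass. Let $F^\lambda$ be the distribution of $(e^{\lambda X}-1)/\lambda$ for $X\sim F$. Its shape becomes extreme as $\lambda\to\pm\infty$. The *breakdown value* $\varepsilon^*(T,F)$ is the supremum of the $\varepsilon$ for which
$$\limsup_{\lambda\to-\infty}\ \sup_{N_\varepsilon(F^\lambda)}T\;<\;\inf_{N_\varepsilon(F)}T\;\leq\;\sup_{N_\varepsilon(F)}T\;<\;\liminf_{\lambda\to\infty}\ \inf_{N_\varepsilon(F^\lambda)}T,\tag{4.1}$$
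and is zero if there are none. Condition (4.1) keeps $T$ away from its extreme values on $N_\varepsilon(F)$, so it is at least as demanding as the usual asymptotic notion.

As in the least median of squares method (Rousseeuw, 1984), we obtain a high breakdown value by searching over halves of the mass. A *selection* is a map $\pi:(0,w/2)\to P$ with $\pi(t')-\pi(t)\geq t'-t$ for $t<t'$. For a triple $t=(t_1<t_2<t_3)$ in $(0,w/2)$, write $\pi(t)$ for its image and put
$$\Delta(t)=\min\{t_1,\ t_2-t_1,\ t_3-t_2,\ w/2-t_3\}.$$
Let $r_p=\log\{(1+\gamma_p)/(1-\gamma_p)\}$ be the log ratio of the two spacings in (2.1). Define
$$R^\pm(G)=\sup_\pi\ \inf_t\ \max\{\pm r_{\pi(t)}(G),\,-\log\Delta(t)\},\qquad B=R^+-R^-,\tag{4.2}$$
with $\infty-\infty=0$.

**Theorem 5.** *Let $F$ be regular. Every measure satisfies $\varepsilon^*(T,F)\leq w/2$. The functional $B$ is a measure, and it is finite and weakly continuous at $F$. For every $\varepsilon<w/2$ it is bounded on $N_\varepsilon(F)$ and tends to $\pm\infty$, uniformly on $N_\varepsilon(F^\lambda)$, as $\lambda\to\pm\infty$. Hence $\varepsilon^*(B,F)=w/2$.*

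The maximal breakdown value is thus 50% for skewness and 25% for left or right tail weight.

### 4.2. Efficient measures with maximal breakdown value

We call a family $(F_\theta)$ of regular distributions, indexed by an open interval, *smooth and strictly ordered* if

- it is differentiable in quadratic mean, with scores $s_\theta$;
- $Q_{F_\theta}(p)$ is continuously differentiable in $(\theta,p)$;
- the displacement of $s_\theta$ is strictly convex on $Q_{F_\theta}(P)$.

**Theorem 6.** *Let $c>0$. In each of the following cases there is a measure $U$ with the stated property and with $B-c\leq U\leq B+c$ at all distributions. In particular, $U$ has the maximal breakdown value $w/2$ at every regular distribution.*

(a) *Given a regular $F$ and $\psi\in C^*$, the influence function of $U$ at $F$ is $\psi$.*

(b) *Given a smooth and strictly ordered family, $\tau(\theta)=U(F_\theta)$ is continuously differentiable with $\tau'>0$. At every $F_\theta$ the influence function of $U$ is $\tau'(\theta)\Pi s_\theta/J(s_\theta)$, where $\Pi$ and $J$ are computed at $F_\theta$.*

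In (b), one functional attains the bound of Theorem 2 along the whole family. Its asymptotic variance is $\tau'(\theta)^2/J(s_\theta)$. This is the efficient variance $\tau'(\theta)^2/I(s_\theta)$ wherever the ordering is free, and so at every log-concave member.

Two variants are worth noting. First, the proof of (b) passes through measures $T_k$ based on finitely many quantiles. Using $T_k$ in its last step gives a measure with maximal breakdown value and a bounded influence function, whose efficiency at each $\theta$ tends to the optimum as $k\to\infty$.

Second, let $P=(0,1)$, write $G^-$ for the reflection of $G$, and suppose that $F_{-\theta}=F_\theta^-$. Then $\{U(G)-U(G^-)\}/2$ is a measure that changes sign under reflection. It has the same breakdown value and efficiency as $U$, since $(F^\lambda)^-=(F^-)^{-\lambda}$ and the map $s(x)\mapsto-s(-x)$ carries $s_\theta$ and $C$ at $F_\theta$ to $s_{-\theta}$ and $C$ at $F_{-\theta}$.

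## 5. Examples

**Example 1.** Brys et al. (2006) test normality against the distributions of $Ze^{hZ^2/2}$, $h>0$, with $Z$ standard normal. The displacement at $h=0$ is $\varphi(x)=x^3/2$. Take $P=(1/2,1)$ and $f_0=(2\pi)^{-1/2}$. The form (A.2) of the appendix gives
$$[\varphi,\varphi]=\tfrac{21}4,\quad[\varphi,x]=\tfrac32,\quad[\varphi,1]=[x,1]=f_0,\quad[x,x]=1,\quad[1,1]=\tfrac12+2f_0^2 .$$
By Theorem 3,
$$J=I=3-\frac1{4(\pi+1)}\approx2.94 .$$
Table 1 compares their measures with this bound. Their variances and breakdown values are taken from their paper. The RQW slopes follow from (3.2). The slope of the right medcouple RMC is a difference quotient from their Table 2, so that row is approximate.

*Table 1. Right tail weight at the normal distribution, in the direction of Tukey's $h$.*

| Measure | Slope $\langle\psi,s\rangle$ | Variance | Efficiency | Breakdown value |
|---|---|---|---|---|
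| RQW(0.75) | 0.436 | 3.71 | 1.7% | 12.5% |
| RMC | 0.52 | 2.62 | 3.5% | 12.5% |
| RQW(0.875) | 0.764 | 2.23 | 8.9% | 6.25% |
| Theorem 6(a), $\psi=\Pi s/J$ | 1 | 0.340 | 100% | 25% |

**Example 2.** Let $F_\theta$ be the distribution of $E^\theta$, with $E$ standard exponential and $0<\theta<1$. These are the Weibull distributions with shape parameter above one. They are log-concave, and the displacement $\theta^{-1}x\log x$ is strictly convex. By Theorems 3 and 6, there is one measure of skewness with breakdown value 50%, and one of right tail weight with breakdown value 25%, each fully efficient at every $\theta$.

## 6. Conclusion

The ordering requirement confines the influence function to the cone $C^*$ and replaces the information $I$ by $J$. In directions of increasing skewness or tail weight, the two coincide at all log-concave densities. For tail weight they also coincide at the Student distributions with $\nu\geq1/3$. At these distributions neither the ordering nor the maximal breakdown value forces any loss of local power.

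The results are asymptotic. Exact efficiency may require an unbounded influence function, although bounded ones come arbitrarily close. We have not studied the finite-sample behavior of the optimal measures, and we give no fast algorithm for (4.2).

## Appendix

We use two standard facts (van der Vaart and Wellner, 1996, Lemma 3.10.11; van der Vaart, 1998, Chapters 6 and 15). Local alternatives with score $s$ have log likelihood ratio $n^{-1/2}\sum s(X_i)-\|s\|^2/2+o_P(1)$ under $F$. First, by Le Cam's third lemma, the left side of (3.1) then has limit $N(\langle\psi,s\rangle,\|\psi\|^2)$ under these alternatives. Second, by the Neyman–Pearson lemma, a test of asymptotic level at most $\alpha$ at score $\sigma$ has asymptotic power at most $\Phi(\|s-\sigma\|-\Phi^{-1}(1-\alpha))$ at score $s$.

**Lemma 1.** *Let $F$ be regular. For each $\sigma$ in a dense subset of $-C$ there are maps $\xi_n$ with the following properties. The laws of $\xi_n(X_1)$ are local alternatives with score $\sigma$. With probability tending to one, the empirical distribution of $\xi_n(X_1),\dots,\xi_n(X_n)$ is $\leq_PF_n$.*

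**Proof.** Write $Q=Q_F$. We use the scores whose displacement $\varphi$ is piecewise linear, with locally finitely many knots in $S$, and concave on a neighborhood of the closure of $Q(P)$ in $S$.

These scores are dense in $-C$. On a compact subinterval of $S$, the norm of a score is bounded by a multiple of the Sobolev $H^1$ norm of its displacement. Cut $S$ into countably many such intervals and interpolate linearly on each, so finely that the sum of the errors is small. Include the endpoints of $Q(P)$ that lie in $S$ among the knots. Concavity on $Q(P)$ is preserved. The product $\varphi f$ still tends to zero at the ends of $S$, because it has limits there and is unchanged at the knots. Finally, prolong the outer linear pieces in $Q(P)$ slightly beyond those endpoints and join them to the next knots. This is a small change in $H^1$.

For such a $\sigma$ put $v=(\varphi f)\circ Q$. This function is locally Lipschitz on $(0,1)$, vanishes at both ends, and satisfies $v'=-\sigma\circ Q$. By Cauchy–Schwarz there are positive $\eta_n\to0$ such that $|v(p)|$ and $|v(1-p)|$ are at most $\eta_n\sqrt p$ for $p\leq4/n$. Let $\Psi_t$ be the local flow of $\dot p=v(p)$, and put
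$$u=n^{-1/2},\qquad a_n=\eta_n/n,\qquad K_n=[2a_n,1-2a_n].$$
A trajectory needs time at least $(2n\eta_n)^{-1/2}$ to cross $[a_n,2a_n]$, and likewise near 1. So for large $n$ the flow exists on $K_n$ for $0\leq t\leq u$. Let $\xi_n=Q\circ\Psi_u\circ F$ on $Q(K_n)$, and let $\xi_n$ be the identity elsewhere.

On $Q(K_n)$, the map $\xi_n$ is the time-$u$ flow of $\dot x=\varphi(x)$. Its derivative is $\exp\int_0^u\varphi'(x(t))\,\mathrm dt$. For large $n$ this is nonincreasing in the starting point, on a fixed neighborhood of the closure of $Q(P)$ in $S$. With probability tending to one, that neighborhood contains $Q_{F_n}(P)$ and $Q(K_n)$ contains the whole sample. This proves the second property.

For $h$ supported in $K_n$ define
$$W_th(p)=h(\Psi_{-t}p)\exp\Big(-\tfrac12\int_0^tv'(\Psi_{-y}p)\,\mathrm dy\Big)\quad\text{on }\Psi_t(K_n),$$
and $W_th=0$ elsewhere. By a change of variables, $W_t$ preserves the norm of $L^2(0,1)$. For continuous $h$ of fixed compact support, $W_th\to h$ as $t\to0$. For Lipschitz $h$, differentiation along trajectories gives
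$$W_uh-h=\int_0^uW_tAh\,\mathrm dt,\qquad Ah=-vh'-\tfrac12v'h.\tag{A.1}$$
Let $h_n$ be zero outside $K_n$, one on $[3a_n,1-3a_n]$, and linear in between. Then $\|h_n-1\|^2\leq6a_n=o(1/n)$ and $\|vh_n'\|^2\leq6\eta_n^2$, so $Ah_n\to\frac12\sigma\circ Q$. Approximating this limit by continuous functions of compact support, we obtain from (A.1) that
$$\sqrt n\,(W_uh_n-1)\to\tfrac12\,\sigma\circ Q\quad\text{in }L^2(0,1).$$
The density of $F(\xi_n(X_1))$ is at least $(W_uh_n)^2$, and the excess has mass at most $6a_n=o(1/n)$. This proves the first property. □

**Lemma 2.** *Let $\Theta\subseteq\mathbb R$ be the union of increasing sets $\Theta_j$. Let $T_1,T_2,\dots$ be measures with $T_k(F_\theta)=\theta$ and influence functions $\psi_{k,\theta}$ for all $\theta\in\Theta$. Suppose that, for all $k$ and $j$, the expansion (3.1) of $T_k$ is uniform on $\Theta_j$ and $\|\psi_{k,\theta}\|$ is bounded on $\Theta_j$. If $\psi_{k,\theta}\to\psi_\theta$ in $L^2(F_\theta)$ for each $\theta$, then some measure $T$ has $T(F_\theta)=\theta$ and influence function $\psi_\theta$ for all $\theta$.*

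**Proof.** Choose $n_1\geq2$ and $n_{k+1}\geq n_k^4$ so that, for $n\geq n_k$ and $\theta\in\Theta_k$, the following event has probability at least $1-1/k$: for all $j\leq k+1$ we have $|T_j(F_n)-\theta|\leq n^{-1/3}$, and the remainder in (3.1) for $T_j$ is at most $1/k$ in absolute value. Put
$$M_j(y)=\operatorname{med}\{T_j-1/n_j,\ y,\ T_j+1/n_j\},\qquad T=\limsup_{N\to\infty}M_1\circ\cdots\circ M_N(0).$$
Then $T$ is nondecreasing in each $T_j$, so it is a measure, and $T(F_\theta)=\theta$.

Let $n_k\leq n<n_{k+1}$ with $k$ large, and work on the above event. The output of $M_{k+1}$ is within $1/n$ of $T_{k+1}(F_n)$. The output of $M_k$ lies between that value and $T_k(F_n)$. For $j<k$, its distance from $T_j(F_n)$ is at most $2n^{-1/3}+1/n<n^{-1/4}\leq1/n_j$, so $M_j$ leaves it unchanged. Hence the remainder in (3.1) for $T$ and $\psi_\theta$ is at most
$$\frac1k+\frac1{\sqrt n}+\max_{j=k,k+1}\Big|n^{-1/2}\sum_i(\psi_{j,\theta}-\psi_\theta)(X_i)\Big|.$$
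This tends to zero in probability by Chebyshev's inequality. □

**Proof of Theorem 1.** By (3.2), $C=\{s:\langle\psi_p,s\rangle\geq0\text{ for all }p\}$. The bipolar theorem gives the description of $C^*$.

Let $T$ have influence function $\psi$, and take $\sigma$ as in Lemma 1. With probability tending to one, $T$ is no larger at the transformed sample than at the original one. The two limit distributions are normal with equal variances and with means $\langle\psi,\sigma\rangle$ and $0$. So $\langle\psi,\sigma\rangle\leq0$ on a dense subset of $-C$, and $\psi\in C^*$.

Conversely, every $\psi\in C^*$ is a limit of influence functions of finite sums $\sum c_p(\gamma_p-\gamma_p(F))$ with $c_p\geq0$. Apply Lemma 2 with $\Theta=\{0\}$ and $F_0=F$. □

**Proof of Theorem 2.** For $\sigma$ as in Lemma 1, the same comparison of samples shows that the test has asymptotic level at most $\alpha$ at local alternatives with score $\sigma$. Apply the Neyman–Pearson bound and take the infimum over $\sigma$. Attainment follows from Theorem 1, (3.3) and Le Cam's third lemma. □

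**Reduction to the window.** Let $a<b$ be the endpoints of $Q_F(P)$. Given a score $s$, let $\bar s$ equal $s$ on $(a,b)$ and equal the conditional mean of $s$ on each side of $(a,b)$. The displacement of $s-\bar s$ vanishes on $(a,b)$. So $s-\bar s$ lies in $L$, and it is orthogonal to every $\bar\sigma$. Moreover $\langle\bar s,\bar\sigma\rangle=[\varphi_s,\varphi_\sigma]$, where
$$[\varphi,\chi]=\int_a^b\frac{(\varphi f)'(\chi f)'}f\,\mathrm dx+\frac{(f^2\varphi\chi)(a)}{p_-}+\frac{(f^2\varphi\chi)(b)}{1-p_+},\tag{A.2}$$
and a term with zero denominator is omitted.

If $0<p_-<p_+<1$, or if $F$ is a Student distribution, every affine function on $(a,b)$ is the restriction of a displacement. In these cases $\langle s^\perp,\sigma^\perp\rangle=K(\varphi_s,\varphi_\sigma)$, where
$$K(\varphi,\chi)=[\varphi,\chi]-u^{\mathrm t}M^{-1}v.\tag{A.3}$$
Here $u_i=[\varphi,\ell_i]$, $v_i=[\chi,\ell_i]$ and $M_{ij}=[\ell_i,\ell_j]$ for any basis $\ell_1,\ell_2$ of the affine functions. The form $K$ is positive semidefinite and ignores affine terms.

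**Proof of Theorem 3.** *Step 1: interior windows suffice.* Let windows $P_k$ with closure in $(0,1)$ increase to $P$. The corresponding sets $C_k$ and $L_k$ decrease to $C$ and $L$. In a Hilbert space, the distances from a point to decreasing closed convex sets converge to the distance to their nonempty intersection. Hence $J_k(s)\to J(s)$ and $I_k(s)\to I(s)$. Since $C\subseteq C_k$, we may assume $0<p_-<p_+<1$.

*Step 2: a positive representation.* Write $f=e^{-V}$ with $V$ convex. Let $\mu$ be the measure $f\,\mathrm dV'$ on $(a,b)$, together with the masses
$$f(a)^2/p_--f'(a+)\ \text{ at }a,\qquad f(b)^2/(1-p_+)+f'(b-)\ \text{ at }b.$$
These masses are nonnegative. Indeed, if $\beta=f'(a+)/f(a)>0$, then $f(x)\leq f(a)e^{\beta(x-a)}$ and so $p_-\leq f(a)/\beta$. The argument at $b$ is the same. For $\omega\in H^1[a,b]$, integration by parts gives
$$\int\omega\,\mathrm d\mu=\int_a^b\Big(\omega'f'+\omega\frac{f'^2}f\Big)\mathrm dx+\frac{(f^2\omega)(a)}{p_-}+\frac{(f^2\omega)(b)}{1-p_+}.$$
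Consequently
$$[\varphi,\chi]=\int_a^b\varphi'\chi'f\,\mathrm dx+\int\varphi\chi\,\mathrm d\mu,\tag{A.4}$$
$$\int_a^b\omega'f'\,\mathrm dx\leq\int\omega\,\mathrm d\mu\qquad\text{if }\omega\geq0.\tag{A.5}$$

A convex function in $H^1[a,b]$ is the $H^1$ limit of its linear interpolants. These are affine functions plus nonnegative combinations of the hinges $(x-z)_+$. Also, $(x-y)_+$ and $(y-x)_+$ differ by an affine function. By (3.4) it therefore suffices to prove $K(\varphi,\chi)\geq0$ for
$$\varphi=(y-x)_+,\qquad\chi=(x-z)_+,\qquad a<y<z<b.$$

*Step 3: computing $K$.* Let $\mu_1=\mu[a,y)$ and $\mu_2=\mu(z,b]$. Consider the barycenters of $\mu$ on these two intervals, taken to be $a$ or $b$ when the mass is zero. After an affine change of variable they are $0$ and $1$, so that $a\leq0<y<z<1\leq b$. Put
$$m_1=y\mu_1,\qquad\kappa_1=F(y)-F(a)+\int_{[a,y)}x^2\,\mathrm d\mu,\qquad k_1=\int(1-x)\,\mathrm d\mu,$$
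$$m_2=(1-z)\mu_2,\qquad\kappa_2=F(b)-F(z)+\int_{(z,b]}(x-1)^2\,\mathrm d\mu,\qquad k_2=\int x\,\mathrm d\mu,$$
and $d=-[1-x,x]$. By the choice of the barycenters,
$$k_1=\mu_1+\int_{[y,z]}(1-x)\,\mathrm d\mu\geq\mu_1,\qquad k_2=\mu_2+\int_{[y,z]}x\,\mathrm d\mu\geq\mu_2 .$$
In the basis $1-x,\ x$, formula (A.4) gives $[\varphi,\chi]=0$ and
$$u=\begin{pmatrix}m_1+\kappa_1\\-\kappa_1\end{pmatrix},\qquad v=\begin{pmatrix}-\kappa_2\\m_2+\kappa_2\end{pmatrix},\qquad M=\begin{pmatrix}k_1+d&-d\\-d&k_2+d\end{pmatrix}.$$
Substituting in (A.3),
$$K(\varphi,\chi)\det M=k_1\kappa_1(m_2+\kappa_2)+k_2\kappa_2(m_1+\kappa_1)-d\,m_1m_2.\tag{A.6}$$

*Step 4: bounding $d$.* The convex functions $\tilde\varphi=\varphi-y(1-x)$ and $\tilde\chi=\chi-(1-z)x$ both vanish at $0$ and $1$. Hence $\omega=\tilde\varphi\tilde\chi$ is nonnegative, and $\omega'(a+)\leq0\leq\omega'(b-)$. The function $\omega'$ has negative jumps $\tilde\chi(y)$ at $y$ and $\tilde\varphi(z)$ at $z$, and has derivative $2\tilde\varphi'\tilde\chi'$ elsewhere. By (A.5),
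$$2\int_a^b\tilde\varphi'\tilde\chi'f\,\mathrm dx\ \geq\ \int_{(a,b)}f\,\mathrm d\omega'\ \geq\ -\int_a^b\omega'f'\,\mathrm dx\ \geq\ -\int\omega\,\mathrm d\mu .$$
With (A.4) this gives $[\tilde\varphi,\tilde\chi]\geq\frac12\int\omega\,\mathrm d\mu\geq0$. Expanding the left side,
$$(1-z)\kappa_1+y\kappa_2-y(1-z)d\geq0 .$$
Multiplication by $\mu_1\mu_2$ yields
$$d\,m_1m_2\leq\mu_1\kappa_1m_2+\mu_2\kappa_2m_1\leq k_1\kappa_1m_2+k_2\kappa_2m_1 .$$
So (A.6) is at least $(k_1+k_2)\kappa_1\kappa_2\geq0$. Since $M$ is positive definite, $K(\varphi,\chi)\geq0$. □

**Proof of Theorem 4.** Rescale so that $f=f_0g^{-\nu-1}$ with $g(x)=\sqrt{1+x^2}$, and let $V'=-f'/f$. The displacements $1$ and $x$ have the bounded scores $s_1=V'=(\nu+1)x/g^2$ and $s_x=xV'-1$, with
$$s_1'=(\nu+1)(1-x^2)/g^4,\qquad s_x'=2(\nu+1)x/g^4 .$$
Let $\chi_z=(x-z)_+$ with $z\geq0$. For both windows and every affine $\ell$ with score $s_\ell$, integration by parts gives
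$$[\chi_z,\ell]=\int\chi_z\,s_\ell'\,\mathrm dF.\tag{A.7}$$
Thus $[\chi_z,x]>0$, and $\rho(z)=[\chi_z,1]/[\chi_z,x]$ is the average of the decreasing function $(1-x^2)/(2x)$ with weight $\chi_zs_x'f$. These weights increase with $z$ in the likelihood ratio order and are supported on $[z,\infty)$. Hence $\rho$ decreases to $-\infty$.

(a) Here $\chi_0=x$ on the window, so (A.7) gives
$$[x,x]=\frac\nu{\nu+3},\qquad[1,x]=f_0\frac{\nu-1}{\nu+3}.$$
Therefore $e=1-\beta x$, with $\beta=f_0(\nu-1)/\nu$, is orthogonal to $x$. Put $\varphi_y=(y-x)_+$ and $Z(y)=[\varphi_y,e]$. For $0<y\leq z$, (A.3) becomes
$$\frac{K(\chi_y,\chi_z)}{[\chi_z,x]}=\frac{K(\varphi_y,\chi_z)}{[\chi_z,x]}=-\frac{[\varphi_y,x]}{[x,x]}-\frac{Z(y)}{[e,e]}\big(\rho(z)-\beta\big).\tag{A.8}$$
At $z=y$ this is nonnegative. If $Z(y)\geq0$ it remains so for all $z>y$, and if $Z(y)<0$ it is negative for large $z$.

From (A.2) we get $Z(0)=0$ and
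$$Z'(0+)=f_0s_e(0)+2f_0^2=f_0^2\,\frac{3\nu-1}\nu .$$
If $\nu<1/3$, then $Z$ is negative near zero and (3.4) fails.

Let $\nu\geq1/3$. Since $\varphi_y=\chi_y-x+y$, we have $Z(y)=[\chi_y,e]+y[e,e]$. By (A.7), $Z''=s_e'f$, which is first positive and then negative on $(0,\infty)$, and $Z'(\infty)=[e,e]>0$. Together with $Z'(0+)\geq0$ this gives $Z'\geq0$, and so $Z\geq0$. Hence $K(\chi_y,\chi_z)\geq0$ for all $y,z>0$.

It remains to approximate the displacement $\varphi$ of any $s\in C$, in the norm (A.2), by convex piecewise linear functions with finitely many knots. The function $\varphi f/(1-F)$ is the conditional mean of $s$ on $(x,\infty)$, so it lies in $L^2(F)$ by Hardy's inequality. As $V'(1-F)/f$ is bounded on $(0,\infty)$, both $\varphi V'$ and $\varphi'=\varphi V'-s$ are square integrable there. Since $\varphi'$ is monotone, it follows that
$$(1+|\varphi'(R)|)^2(1-F(R))\to0\qquad\text{as }R\to\infty .$$
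Replace $\varphi$ beyond $R$ by its tangent. By convexity and the bound $V'\leq(\nu+1)/x$, the new score is $O(1+|\varphi'(R)|)$ uniformly on $(R,\infty)$. So the error tends to zero. Linear interpolation on $[0,R]$ completes the approximation, and (3.4) follows.

(b) For $P=(0,1)$ we have $[1,x]=0$. By symmetry,
$$K\big(\chi_z(-\,\cdot),\chi_z\big)=[\chi_z,x]^2\Big(\frac1{[x,x]}-\frac{\rho(z)^2}{[1,1]}\Big),$$
which is negative for large $z$.

(c) Let $\varphi$ be the continuously differentiable function with $\varphi=0$ on $(-\infty,1]$ and $\varphi''=g''$ on $(1,\infty)$, and let $s$ be its score. Both $\varphi$ and $g-\varphi$ are convex displacements, and the score of $g$ is $\nu g'$. Hence $J(s)\leq\nu^2$. On the other hand,
$$I(s)\geq f_0\min_{\ell\text{ affine}}\int_0^2\Big\{\big((\varphi-\ell)g^{-\nu-1}\big)'\Big\}^2g^{\nu+1}\,\mathrm dx .$$
At $\nu=0$ this integral is a positive definite quadratic form on the span of $\varphi$, $1$ and $x$, because no nontrivial combination of these is a multiple of $g$ on $(0,2)$. By continuity, the minimum stays bounded away from zero as $\nu\to0$. Since $f_0\sim\nu/2$, we obtain $J(s)/I(s)=O(\nu)$. □

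**Proof of Theorem 5.** Let $G_P$ be the image under $Q_G$ of Lebesgue measure on $P$. It has mass $w$, and $G_P\leq G$.

The upper bound is the usual mixing argument (cf. Davies and Gather, 2005). Let $F'$ be an increasing affine image of $F^\lambda$ that has the same quantiles as $F$ at the endpoints of $P$ lying in $(0,1)$. With $H=(F_P+F'_P)/2$, the distributions
$$F-F_P+H\in N_{w/2}(F),\qquad F'-F'_P+H\in N_{w/2}(F')$$
have the same quantiles on $P$. So $\inf_{N_{w/2}(F^\lambda)}T\leq\sup_{N_{w/2}(F)}T$ for every $\lambda$, and (4.1) fails for $\varepsilon\geq w/2$.

Each $r_p$ is a measure, hence so is $B$. Call three points $x_1\leq x_2\leq x_3$ *$\eta$-spread* for $F$ if each of the four intervals they determine has $F$-probability at least $\eta>0$. These triples form a compact set of triples of distinct points. So their log spacing ratios are bounded in absolute value by some $c_\eta$. The $\eta$-spread triples for $F^\lambda$ are their images under $x\mapsto(e^{\lambda x}-1)/\lambda$. The log spacing ratios of these images tend uniformly to $\pm\infty$ as $\lambda\to\pm\infty$.

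For a selection $\pi$, let $H_\pi$ be the image of Lebesgue measure on $(0,w/2)$ under $Q_G\circ\pi$. Then $H_\pi\leq G_P$. Conversely, every $H\leq G_P$ of mass $w/2$ arises in this way: take for $\pi$ the generalized inverse of
$$p\mapsto\int_{p_-}^p\frac{\mathrm dH}{\mathrm dG_P}(Q_G(q))\,\mathrm dq .$$

Now let $4\eta=w/2-\varepsilon>0$ and $G\in N_\varepsilon(F)$. For any $\pi$, the common part $H_\pi\wedge F$ has mass at least $4\eta$. It is the image under $Q_G\circ\pi$ of $h(t)\,\mathrm dt$ for some $0\leq h\leq1$. Choose $t_j$ with $\int_0^{t_j}h=j\eta$ for $j=1,2,3$. Then $\Delta(t)\geq\eta$, and the points $Q_G(\pi(t_j))$ are $\eta$-spread for $F$. Therefore
$$0\leq R^\pm(G)\leq\max\{c_\eta,-\log\eta\},$$
and $B$ is bounded on $N_\varepsilon(F)$.

For $G\in N_\varepsilon(F^\lambda)$ and large $\lambda$, the same argument gives $R^-(G)\leq-\log\eta$. Moreover $G_P\wedge F^\lambda$ has mass at least $w-\varepsilon>w/2$, so some selection has $H_\pi\leq F^\lambda$. For this $\pi$ and any fixed $y$, every $t$ with $\Delta(t)\geq e^{-y}$ gives an $e^{-y}$-spread triple for $F^\lambda$. Hence $R^+(G)\geq y$ for all large $\lambda$, uniformly in $G$. So $B\to\infty$ uniformly on $N_\varepsilon(F^\lambda)$. The case $\lambda\to-\infty$ is symmetric.

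Finally, if $G\to F$ weakly, then $Q_G\to Q_F$ uniformly on compact subsets of $(0,1)$. So $r_{\pi(t)}(G)\to r_{\pi(t)}(F)$ uniformly over all $\pi$ and all $t$ with $\Delta(t)\geq e^{-y}$. Only these $t$ affect $\min\{R^\pm,y\}$. Taking $y>R^\pm(F)$ proves continuity. □

**Proof of Theorem 6.** In both parts we confine an efficient measure to a band around $B$. Attaching an efficient estimator to a high breakdown one is a familiar idea (e.g. Yohai, 1987). Here each step must also preserve the ordering.

(a) By Theorem 1 there is a measure $T$ with influence function $\psi$, and we may add a constant so that $T(F)=B(F)$. Put $U=\operatorname{med}\{B-c,\,T,\,B+c\}$. By the continuity of $B$, we have $U(F_n)=T(F_n)$ with probability tending to one.

(b) After reparametrization, $\theta$ ranges over $\mathbb R$. For $k\geq1$, consider the grid of points $p_-+wi2^{-k-1}$ inside $P$. Let $\gamma_i$ be the measures (2.1) of its consecutive triples, with influence functions $\psi_{i,\theta}$, and let $g_i(\theta)=\gamma_i(F_\theta)$. By (3.2), the continuous derivatives $g_i'=\langle\psi_{i,\theta},s_\theta\rangle$ are positive. The same holds for every triple in $P$, so $F_\theta$ increases with $\theta$ in $\leq_P$.

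The $\psi_{i,\theta}$ are linearly independent, and their Gram matrix is continuous in $\theta$. So the projection
$$\Pi_ks_\theta=\sum_ic_i(\theta)\psi_{i,\theta}$$
on the cone they generate has continuous coefficients $c_i(\theta)\geq0$, not all zero. This cone contains $\psi_p$ for every triple $p$ from the grid, because convexity on a grid is decided by consecutive triples. The cones therefore increase with $k$. Their union is dense in $C^*$ by the bipolar theorem, since a continuous function that is convex on all the grids is convex. Hence $\Pi_ks_\theta\to\Pi s_\theta\neq0$.

Put $\theta^{(k)}=\operatorname{med}\{-k,\theta,k\}$ and
$$S_k(G,\theta)=\sum_ic_i(\theta^{(k)})\big(\gamma_i(G)-g_i(\theta)\big),\qquad T_k(G)=\sup\{\theta:S_k(G,\theta)\geq0\}.$$
Each $S_k(\cdot,\theta)$ is a measure, hence so is $T_k$. For any $\theta_0$,
$$S_k(G,\theta)=\sum_ic_i(\theta^{(k)})\big(\gamma_i(G)-g_i(\theta_0)\big)-(\theta-\theta_0)D(\theta,\theta_0),\tag{A.9}$$
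where
$$D(\theta,\theta_0)=\sum_ic_i(\theta^{(k)})\int_0^1g_i'\big(\theta_0+t(\theta-\theta_0)\big)\,\mathrm dt$$
is continuous and positive. In particular $T_k(F_{\theta_0})=\theta_0$.

The sample quantiles are images of uniform order statistics under $Q_{F_{\theta_0}}$. So the expansions (3.1) of the $\gamma_i$ are uniform for $\theta_0$ in compact sets. The function $S_k(G,\cdot)$ is continuous, and it is decreasing on each side of $[-k,k]$. By (A.9), $T_k(F_n)$ is therefore a root of $S_k(F_n,\cdot)$ with probability tending to one, and it converges to $\theta_0$, uniformly on compact sets. Solving (A.9) at this root shows that $T_k$ satisfies (3.1) uniformly on compact sets, with influence function
$$\sum_ic_i(\theta_0^{(k)})\,\psi_{i,\theta_0}\big/D(\theta_0,\theta_0).$$
Its norm is continuous in $\theta_0$. For $k\geq|\theta_0|$ it equals $\Pi_ks_{\theta_0}/\langle\Pi_ks_{\theta_0},s_{\theta_0}\rangle$, which tends to $\Pi s_{\theta_0}/J(s_{\theta_0})$ by (3.3). Lemma 2 now gives a measure $T$ with $T(F_\theta)=\theta$ and influence function $\Pi s_\theta/J(s_\theta)$ for all $\theta$.

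The function $\theta\mapsto B(F_\theta)$ is continuous and nondecreasing. Choose a continuously differentiable $\tau$ with $\tau'>0$ that is uniformly within $c/2$ of it, and extend $\tau$ to $\pm\infty$ by its limits. Then
$$U=\operatorname{med}\{B-c,\ \tau(T),\ B+c\}$$
is a measure with $U(F_\theta)=\tau(\theta)$. Under each $F_\theta$ we have $U(F_n)=\tau(T(F_n))$ with probability tending to one, and the delta method completes the proof. □
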